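# Boosting over Infinite Pools: The Query Complexity of Smooth Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a weak classifier on an example are needed to boost over an infinite pool of classifiers. Suppose that some vote, spread over at least an $\alpha$-fraction of the pool, has margin $\epsilon$, and that the target error is $\beta$. We
(1) prove that every learner needs $(1/\alpha+1/\beta)\,\epsilon^{-4}$ evaluations up to logarithmic factors, whatever predictor it outputs;
(2) prove that merely deciding whether such a vote exists costs as much, up to logarithmic factors;
(3) give a simple algorithm that matches both bounds; and
(4) conclude that the query complexity of weak $\epsilon$-approximate $\sigma$-smooth Nash equilibria in zero-sum games is $\widetilde\Theta(\sigma^{-1}\epsilon^{-4})$.

## 1. Introduction

Boosting solves a zero-sum game whose rows are weak classifiers and whose columns are labeled examples (Freund and Schapire, 1996). Reading one entry of this game means running one classifier on one example. When classifiers are generated at random and examples are plentiful, neither side can be enumerated. The natural measure of cost is then the number of entries read.

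Two lines of work address this cost. The first treats the search for a weak classifier as a bandit problem (Busa-Fekete and Kégl, 2010; Dubout and Fleuret, 2014). Finding one arm within $\epsilon$ of the top $\alpha$-fraction of an infinite pool takes about $1/(\alpha\epsilon^2)$ pulls (Chaudhuri and Kalyanakrishnan, 2017; Aziz et al., 2018; Gong and Sellke, 2023). This prices one round of boosting, but does not say whether the roughly $\epsilon^{-2}$ rounds can share their evaluations.

The second line treats the game as a whole. An $n\times n$ zero-sum game can be solved with $\widetilde O(n/\epsilon^2)$ queries (Grigoriadis and Khachiyan, 1995). Daskalakis et al. (2024) removed the dependence on $n$ by requiring players to compete only with *$\sigma$-smooth* strategies, those of density at most $1/\sigma$. Their bound for two players is $\widetilde O(\sigma^{-3}\epsilon^{-6})$, while bandit arguments give $\Omega(\sigma^{-1}\epsilon^{-2})$. To our knowledge the correct rate was unknown, even for zero-sum games.

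We determine this rate up to logarithmic factors. We also consider a task that looks much easier: deciding whether the pool can be boosted at all. In several learning problems, the attainable accuracy can be estimated far more cheaply than it can be attained (Kong and Valiant, 2018; Blum and Hu, 2018). Our main technical result rules out any polynomial saving here. Its proof builds a game whose value is a long product of hidden orthogonal matrices, each column of which is concealed in its own bandit problem.

Section 2 defines the tasks and reviews earlier work. Section 3 proves the lower bounds, and Section 4 presents the algorithm and compares the bounds. The remaining proofs are in the appendix.

## 2. Smooth Games with Entry Queries

### 2.1 Setup, Assumptions, and Notation

A *game* consists of a probability space $(\mathcal X,M)$ of rows, a probability space $(\mathcal Y,D)$ of columns, and a measurable payoff $A:\mathcal X\times\mathcal Y\to[-1,1]$. We extend $A$ bilinearly to distributions. A row distribution $p$ is *$\alpha$-smooth* if $p\le M/\alpha$. A column distribution $q$ is *$\beta$-smooth* if $q\le D/\beta$.

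In boosting, $A(x,y)$ is the prediction of classifier $x$ on example $y$, multiplied by the label of $y$. Thus $A(p,y)$ is the margin of the vote $p$.

An algorithm may be randomized and adaptive. It draws from $M$ and $D$ for free, and learns about $A$ only by querying entries, at unit cost. Our lower bounds use finite games with uniform $M$ and $D$ and entries in $\{\pm1\}$, any of which may be queried. Answers are exact, so we assume that no query is repeated.

The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. Throughout, $\alpha,\beta,\epsilon\in(0,c_0]$ for a small absolute constant $c_0$, and

$$H=\frac1\alpha+\frac1\beta,\qquad \Lambda=\log\frac1{\alpha\beta\epsilon}.$$

### 2.2 Objectives

Consider two mutually exclusive conditions.

- **Yes:** some $\alpha$-smooth $p^*$ has $A(p^*,y)\ge\epsilon$ for every column $y$.
- **No:** some $\beta$-smooth $q^*$ has $A(x,q^*)\le-\epsilon$ for every row $x$.

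**Boosting.** Given that Yes holds, output a predictor with error at most $\beta$ under $D$. The predictor may be any function of the weak predictions on the test example. Its evaluations at test time are not charged.

**Testing.** Given that Yes or No holds, decide which.

**Equilibrium.** In an arbitrary game, output distributions $p,q$ such that

$$\sup_{p'\ \alpha\text{-smooth}}A(p',q)-\epsilon\ \le\ A(p,q)\ \le\ \inf_{q'\ \beta\text{-smooth}}A(p,q')+\epsilon .$$

For $\alpha=\beta=\sigma$, this is the weak smooth Nash equilibrium of Daskalakis et al. (2024), up to rescaling the payoffs.

Let $Q_{\rm boost}$, $Q_{\rm test}$ and $Q_{\rm eq}$ be the least worst-case numbers of queries with which these tasks can be solved with probability $2/3$.

**Lemma 1.** *Let $(p,q)$ be an equilibrium of accuracy $\epsilon/3$. Under Yes, $A(p,q)>0$ and the vote $p$ has error less than $\beta$. Under No, $A(p,q)<0$.*

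*Proof.* Under Yes, $A(p,q)\ge A(p^*,q)-\epsilon/3\ge2\epsilon/3$. Hence $A(p,q')\ge\epsilon/3$ for every $\beta$-smooth $q'$. If $\{y:A(p,y)\le0\}$ had mass at least $\beta$, conditioning $D$ on this set would contradict that inequality. Under No, $A(p,q)\le A(p,q^*)+\epsilon/3<0$. ∎

### 2.3 Related Work

The closest work is that of Daskalakis et al. (2024, Theorem 4.1), whose upper bound also covers general-sum games. Clarkson et al. (2012) give sublinear algorithms and lower bounds for finite margin problems, in terms of the dimensions of the matrix. Mixtures of bounded density are the standard benchmark for random features (Rahimi and Recht, 2008). Cesa-Bianchi et al. (2015) obtain a lower bound of order $\epsilon^{-4}$ for training with the absolute loss from kernel evaluations. Their oracle is different from ours, and their task is to output a predictor.

Our testing bound draws on quantum query complexity. The hidden product is a variant of iterated Forrelation (Aaronson and Ambainis, 2015). The use of a random orthogonal matrix and a chain of hidden Gaussian vectors is due to Tal (2020). Bansal and Sinha (2021) and Sherstov et al. (2021) proved near-optimal lower bounds for these problems by Fourier analysis.

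In those constructions the signal shrinks by a constant factor at each layer. We keep it constant by replacing signs with signed permutations. We also prove indistinguishability in a pointwise form, of the kind used by Aaronson (2010), which survives when the inputs are hidden in bandit problems. Letting input symbols switch on the variables of a linear system is the idea behind span programs (Karchmer and Wigderson, 1993).

## 3. Lower Bounds

### 3.1 Query complexity lower bounds

**Theorem 2.** *The boosting and equilibrium tasks satisfy*

$$Q_{\rm boost}\ge\frac{c}{\epsilon^4}\Big(\frac1\alpha+\frac1{\beta\Lambda}\Big),\qquad Q_{\rm eq}\ge\frac{cH}{\epsilon^4}.$$

**Theorem 3.** *The testing task satisfies*

$$Q_{\rm test}\ge\frac{cH}{\epsilon^4\log^C(1/\epsilon)}.$$

**Remark.** The best soft margin is $\sup_p\inf_qA(p,q)$, taken over smooth $p$ and $q$. It is at least $\epsilon$ under Yes and at most $-\epsilon$ under No. Theorem 3 therefore also applies to estimating it within $\epsilon/2$.

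Both proofs change the means of some entries while leaving $M$ and $D$ fixed. We use the following form of the bandit change of measure (Kaufmann et al., 2016; see Aziz et al., 2018, for infinite pools).

**Lemma 4.** *Let $P_W$ be the law of an algorithm's transcript when the entries are independent signs with means $W(x,y)\in[-\frac12,\frac12]$. For any two such arrays $W,W'$,*

$$\mathrm{KL}(P_W\|P_{W'})\le2\,\mathbb E_W\sum_{(x,y)\text{ queried}}\big(W(x,y)-W'(x,y)\big)^2 .$$

*If $(W,W')$ is random, the same bound holds for the two mixtures, with the right side averaged.*

*Proof.* For signs with means $w,w'$, we have $\mathrm{KL}\le\chi^2=(w-w')^2/(1-w'^2)$. Apply the chain rule, and then joint convexity. ∎

### 3.2 Proof of Theorem 2

Consider a boosting algorithm that makes at most $Q$ queries. We may assume $Q\le H/\epsilon^4$.

**The instance.** Let $\gamma=2\epsilon$, $r=\lceil20\Lambda/(\alpha\epsilon^2)\rceil$ and $r'=\lceil(\alpha\beta\epsilon)^{-4}\rceil$. Draw an $r\times r'$ matrix as follows.

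- Each row $x$ independently receives $\kappa_x=+1,-1,0$ with probabilities $2\alpha,2\alpha,1-4\alpha$.
- Each column is independently *hard* with probability $20\beta$, and otherwise *easy*.
- Given these choices, entries are independent signs. Their mean is $\gamma\kappa_x$ in hard columns and $\gamma$ in easy columns.

Column $y$ yields two examples, one for each label $\ell=\pm1$, on which classifier $x$ predicts $\ell A(x,y)$. The two examples have the same payoffs, so we identify queries to them.

By the Chernoff and Hoeffding inequalities, the following hold together with probability at least $0.99$:

- at least $\alpha r$ rows have $\kappa_x=1$;
- the uniform vote over these rows has margin at least $\epsilon$ on every column;
- at least $10\beta r'$ columns are hard.

Indeed, given the first property, the second fails with probability at most $r'e^{-\alpha r\epsilon^2/2}\le2e^{-6\Lambda}$. On this event Yes holds.

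Let $\mathcal G$ consist of the transcript, the algorithm's coins and the set of hard columns. The likelihood of $\mathcal G$ factorizes over rows, so the $\kappa_x$ are independent given $\mathcal G$. Put $\mu_x=\mathbb E[\kappa_x\mid\mathcal G]$, and let $T_{\rm hard}$ count the queries to hard columns.

**A correct algorithm learns many rows.** Let $J$ be the set of unqueried hard columns. Let $\mathrm{err}$ be the predictor's error rate on the corresponding examples, with $\mathrm{err}=1/2$ if $J$ is empty. Since $Q\le\beta r'$, the event above gives $|J|\ge9\beta r'$. A correct algorithm therefore has $\mathbb P(\mathrm{err}\le1/9)\ge0.66$, and so $\mathbb E\,\mathrm{err}<0.42$.

Given $\mathcal G$, the weak predictions on such an example with label $\ell$ are independent signs with means $\ell\gamma\mu_x$. By Pinsker's inequality, their laws for the two labels are within $2\gamma(\sum_x\mu_x^2)^{1/2}$ in total variation. Hence $\mathbb E\,\mathrm{err}\ge\frac12-\gamma(\mathbb E\sum_x\mu_x^2)^{1/2}$, which gives

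$$\mathbb E\sum_x\mu_x^2\ge c/\gamma^2. \tag{1}$$

**Learning a row takes many hard queries.** Fix $x$, and let $T_x$ count its queries in hard columns. Let $\mathbb E_0$ be expectation given $\kappa_x=0$. Let $L_\pm$ be the likelihood ratio of $\mathcal G$ under $\kappa_x=\pm1$ relative to $\kappa_x=0$. Bayes' rule gives

$$
\begin{aligned}
\mathbb E\mu_x^2&=\mathbb E_0\frac{4\alpha^2(L_+-L_-)^2}{1-4\alpha+2\alpha(L_++L_-)}
\le4\alpha\,\mathbb E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\\
&\le8\alpha\sum_\pm\mathbb E_0\big(\sqrt{L_\pm}-1\big)^2\le32\alpha\gamma^2\,\mathbb E_0T_x .
\end{aligned}
$$

The last step bounds squared Hellinger distance by KL divergence and applies Lemma 4, conditionally on the set of hard columns. Since $\mathbb P(\kappa_x=0)\ge1/2$, summing over rows yields

$$\mathbb E\sum_x\mu_x^2\le64\alpha\gamma^2\,\mathbb ET_{\rm hard}. \tag{2}$$

**Hard columns are difficult to find.** Let $T^y\le r$ count the queries to column $y$. Let $P_{\rm e},P_{\rm h}$ be the laws of the transcript given that $y$ is easy or hard. By Lemma 4,

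$$\int\big(\sqrt{dP_{\rm h}}-\sqrt{dP_{\rm e}}\big)^2\le8\gamma^2\,\mathbb E_{\rm e}T^y.$$

Integrating $T^y$ against the inequality $dP_{\rm h}\le2\,dP_{\rm e}+2(\sqrt{dP_{\rm h}}-\sqrt{dP_{\rm e}})^2$ gives $\mathbb E_{\rm h}T^y\le(2+16r\gamma^2)\mathbb E_{\rm e}T^y$. Also $\sum_y\mathbb E_{\rm e}T^y\le2Q$. Therefore

$$\mathbb ET_{\rm hard}\le\min\{Q,\ 40\beta(2+16r\gamma^2)Q\}\le CQ\min\{1,\beta\Lambda/\alpha\}. \tag{3}$$

Together, (1)–(3) give $Q\ge c\,\epsilon^{-4}/\min\{\alpha,\beta\Lambda\}$, which is the first claim.

By Lemma 1, $Q_{\rm eq}\ge c/(\alpha\epsilon^4)$. Replacing $A$ by $-A^\top$ exchanges the players and gives $Q_{\rm eq}\ge c/(\beta\epsilon^4)$. ∎

### 3.3 Proof of Theorem 3

The previous argument uses the fact that a good predictor must contain much information. A test outputs one bit, so we need a game in which even the sign of the value stays hidden until many rows are known.

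Replacing $A$ by $-A^\top$ exchanges Yes with No and $\alpha$ with $\beta$. It thus suffices to prove the bound with $1/\alpha$ in place of $H$.

Let $m$ be a large integer, let $N=2^m$, and let $d$ be the least power of two with $d\ge m^9$. Terms $o(1)$ vanish as $m\to\infty$, uniformly in $\alpha$ and $\beta$. We use the standard spherical cap bound: for a Haar-distributed orthogonal $N\times N$ matrix $O$ and unit vectors $v,v'$,

$$\mathbb P(|\langle v,Ov'\rangle|>t)\le2e^{-Nt^2/2}. \tag{4}$$

**A hidden product.** Split $[N]$ into blocks of size $d$. A *gate* is a block-diagonal matrix whose blocks are signed permutation matrices. For an orthogonal $U$, a vector $u$ and gates $\Pi=(\Pi_0,\dots,\Pi_m)$, define

$$F(\Pi)=\tfrac1N\langle u,\ \Pi_mU\Pi_{m-1}U\cdots U\Pi_0u\rangle .$$

Define forward and backward vectors by

$$f_0=u,\quad f_{j+1}=U\Pi_jf_j,\qquad g_m=u,\quad g_{j-1}=U^\top\Pi_j^\top g_j .$$

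Then $\langle g_j,\Pi_jf_j\rangle=NF$ for every $j$.

A *cell* is a pair $\mathsf c=(j,a)$ with $0\le j\le m$ and $a\in[N]$. There are $n=(m+1)N$ cells. The *symbol* of a cell is $z_{\mathsf c}=\Pi_je_a$, one of the $2d$ signed basis vectors in the block of $a$.

**Lemma 5.** *For large $m$ there exist an orthogonal $U$ with entries bounded by $m/\sqrt N$, a vector $u$ with $|u|\le\sqrt N$, and distributions $\nu_+,\nu_-$ on gate sequences with the following properties.*

*(a) Under $\nu_\theta$, with probability $1-o(1)$, we have $\theta F\ge1/2$ and $\|f_j\|_\infty,\|g_j\|_\infty\le d$ for all $j$.*

*(b) For every set $S$ of at most $N/d^6$ cells and every assignment $s$ of symbols to them,*

$$\nu_+(z_S=s)\le e^{4/N}\,\nu_-(z_S=s).$$

The proof is in Appendices A and B.

**A game that computes the product.** Draw a Haar-distributed $B$ independently of $\Pi$, conditioned on all entries of $B$ and $BU$ being bounded by $m/\sqrt N$. By (4), the conditioning event has probability $1-o(1)$. The algorithm is told $U$, $u$ and $B$.

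For sequences $v,v',\lambda$ of $m+1$ vectors in $\mathbb R^N$, put

$$\mathcal L(v,v';\lambda)=\langle u,v'_m\rangle+\langle\lambda_0,B(u-v_0)\rangle+\sum_{j=1}^m\langle\lambda_j,B(Uv'_{j-1}-v_j)\rangle .$$

This function is affine in $(v,v')$ and affine in $\lambda$. Let $\lambda^*_j=B\Pi_j^\top g_j$. Substitution gives

$$\mathcal L\big((f_j)_j,(\Pi_jf_j)_j;\lambda\big)=NF\quad\text{for all }\lambda, \tag{5}$$

$$\mathcal L(v,v';\lambda^*)=NF+\sum_{j=0}^m\langle g_j,\ v'_j-\Pi_jv_j\rangle\quad\text{for all }v,v'. \tag{6}$$

By (4), $\max_j\|\lambda_j^*\|_\infty\le d$ with probability $1-o(1)$.

Set $K=\lfloor1/(6\alpha)\rfloor$, $R=nd^2$ and $\Delta=N^{-1/2}$. Rows and columns have the following types, each carrying the uniform measure.

- A row type is $(\mathsf c,s,i,\tau)$. Here $\mathsf c=(j,a)$ is a cell, $s$ is one of its $2d$ possible symbols, $i\in[K]$ and $\tau\in\{-1,0,1\}$. It stands for $v_j=\tau Re_a$ and $v'_j=\tau Rs$, with all other vectors zero.
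- A column type is $(\mathsf c,\tau)$, with $\mathsf c=(j,a)$ and $\tau=\pm1$. It stands for $\lambda_j=\tau Re_a$, with all other vectors zero.

Each cell independently draws a hidden uniform index $i_{\mathsf c}\in[K]$. A row type is *penalized* if $\tau\ne0$ and $(s,i)\ne(z_{\mathsf c},i_{\mathsf c})$. Define

$$W=\frac{\sqrt N}{12mR^2}\,\mathcal L\ -\ \Delta\cdot\mathbf 1\{\text{the row is penalized}\}.$$

On any pair of types, $|\mathcal L|\le2R\sqrt N+R^2m/\sqrt N\le3R^2m/\sqrt N$. Hence $|W|\le1/2$. The hidden variables affect $W$ only through the penalty.

Assume the event of Lemma 5(a) and the bound on $\lambda^*$. We define two strategies.

- With probability $1-1/d$, the strategy $p^*$ picks a uniform row type with $\tau=0$. Otherwise it picks a uniform cell $\mathsf c=(j,a)$, the pair $(z_{\mathsf c},i_{\mathsf c})$, and a sign $\tau$ with mean $f_{j,a}/d$.
- The strategy $q^*$ picks a uniform cell $(j,a)$ and a sign $\tau$ with mean $\lambda^*_{j,a}/d^2$.

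There are $6dKn$ row types, so $p^*$ has density at most $6K\le1/\alpha$. The density of $q^*$ is at most $2\le1/\beta$.

The mean of $(v_j,v_j')$ under $p^*$ is $(f_j,\Pi_jf_j)$, and the mean of $\lambda$ under $q^*$ is $\lambda^*$. The sum in (6) vanishes on unpenalized rows. On penalized rows it is at most $2Rd$, which after scaling is at most $\Delta$. Thus (5) and (6) give, for all types $x,y$,

$$W(x,q^*)\le\omega F=W(p^*,y),\qquad \omega:=\frac{N^{3/2}}{12mR^2}\ge\frac4{d^5\sqrt N}. \tag{7}$$

Choose $m$ as large as possible subject to $d^{-5}N^{-1/2}\ge\epsilon$. Taking $c_0$ small makes $m$ as large as we need.

Finally, replace each type by $r$ copies, and let the entries of $A$ be independent signs with the means given by $W$. Spread $p^*$ and $q^*$ evenly over the copies. For large enough $r$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all $A(p^*,y)$ and $A(x,q^*)$ are within $\epsilon$ of their means. Since $\omega/2\ge2\epsilon$, the game satisfies Yes under $\nu_+$ and No under $\nu_-$, each with probability $1-o(1)$. A correct tester therefore has

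$$\mathbb P_+(\text{accept})-\mathbb P_-(\text{accept})\ge\tfrac13-o(1). \tag{8}$$

**Few queries expose few cells.** Fix $B$ and the coins of a tester that makes at most $Q$ queries. Given the symbols $z$, the probability of a transcript $\pi$ factorizes as $\prod_{\mathsf c}L_{\mathsf c}(\pi,z_{\mathsf c})$. Here $L_{\mathsf c}(\pi,s)>0$ is the likelihood of the answers recorded in the rows of cell $\mathsf c$ when its symbol is $s$, averaged over $i_{\mathsf c}$.

Let $\underline L_{\mathsf c}(\pi)=\min_sL_{\mathsf c}(\pi,s)$. For the analysis, form a random set $S$ by including each cell, independently given $(\pi,z)$, with probability $1-\underline L_{\mathsf c}(\pi)/L_{\mathsf c}(\pi,z_{\mathsf c})$. Then

$$\mathbb P(\pi,S\mid z)=\prod_{\mathsf c\notin S}\underline L_{\mathsf c}(\pi)\prod_{\mathsf c\in S}\big(L_{\mathsf c}(\pi,z_{\mathsf c})-\underline L_{\mathsf c}(\pi)\big).$$

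For fixed $(\pi,S)$, this is a nonnegative function of $z_S$ alone. Lemma 5(b) therefore implies

$$\mathbb P_+(\text{accept})\le e^{4/N}\,\mathbb P_-(\text{accept})+\mathbb P_+(|S|>N/d^6). \tag{9}$$

We bound $|S|$ for each fixed $z$. Let $t=KN/d^{16}$, and let $T_{\mathsf c}$ count the queries to rows of cell $\mathsf c$. At most $Q/t$ cells have $T_{\mathsf c}>t$.

Fix a cell $\mathsf c$, and halt the tester just before its $(t+1)$-st query to that cell. Let $P_s$ be the law of the halted transcript when $z_{\mathsf c}$ is replaced by $s$. This makes sense because $W$ is defined for any array of symbols. Let $P_\varnothing$ be the law when all rows of the cell with $\tau\ne0$ are penalized.

Averaging Lemma 4 over the $K$ values of $i_{\mathsf c}$ gives

$$\mathrm{KL}(P_\varnothing\|P_s)\le2\Delta^2t/K=2d^{-16}.$$

By Pinsker's inequality, $\mathrm{TV}(P_\varnothing,P_s)\le d^{-8}$. Consequently,

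$$\mathbb P(\mathsf c\in S,\ T_{\mathsf c}\le t\mid z)\le\sum_\pi\Big(P_{z_{\mathsf c}}(\pi)-\min_sP_s(\pi)\Big)\le\sum_s\mathrm{TV}(P_{z_{\mathsf c}},P_s)\le4d^{-7}.$$

Thus $\mathbb E|S|\le Q/t+4nd^{-7}$, and Markov's inequality gives

$$\mathbb P_+(|S|>N/d^6)\le\frac{Qd^{22}}{KN^2}+\frac{4(m+1)}d .$$

Insert this in (9), average over $B$ and the coins, and compare with (8). We obtain $Q\ge KN^2/(4d^{22})$.

By the choice of $m$, we have $\sqrt N\ge c/(d^5\epsilon)$ and $d\le C\log^9(1/\epsilon)$. Since $K\ge1/(12\alpha)$, it follows that $Q\ge c/(\alpha\epsilon^4d^{42})$. ∎

## 4. Algorithm and Upper Bound

### 4.1 The algorithm

We use the randomized fictitious play of Grigoriadis and Khachiyan (1995), with one change: in each round, each player chooses from a fresh random shortlist. Set

$$n_1=\Big\lceil\frac{\log(4/\epsilon)}\alpha\Big\rceil,\quad n_2=\Big\lceil\frac{\log(4/\epsilon)}\beta\Big\rceil,\quad \bar n=\max\{n_1,n_2\},\quad T=\Big\lceil\frac{C\Lambda}{\epsilon^2}\Big\rceil,\quad\eta=\sqrt{\frac{2\log\bar n}T}.$$

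> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Draw $n_1$ fresh rows from $M$. Choose $x_t$ among them with probability proportional to $\exp\big(\eta\sum_{s<t}A(x,y_s)\big)$.
> 2. Draw $n_2$ fresh columns from $D$. Choose $y_t$ among them with probability proportional to $\exp\big(-\eta\sum_{s<t}A(x_s,y)\big)$.
>
> Return the empirical distributions $\hat p$ of $x_1,\dots,x_T$ and $\hat q$ of $y_1,\dots,y_T$.

### 4.2 Correctness and Query Complexity

**Theorem 6.** *With probability at least $2/3$, Algorithm 1 returns an equilibrium of accuracy $\epsilon$. Consequently,*

$$Q_{\rm eq},\ Q_{\rm boost},\ Q_{\rm test}\ \le\ CH\Lambda^3\epsilon^{-4}.$$

Correctness is proved in Appendix C. The algorithm makes at most $(n_1+n_2)T^2$ queries. By Lemma 1, running it at accuracy $\epsilon/3$ solves the other two tasks. Testing uses at most $T^2$ further queries to compute $A(\hat p,\hat q)$.

### 4.3 Comparison and Discussion

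Theorems 2, 3 and 6 show that all three tasks have query complexity

$$\Big(\frac1\alpha+\frac1\beta\Big)\frac1{\epsilon^4}$$

up to powers of $\Lambda$. For $\sigma$-smooth equilibria, the bounds are $c\,\sigma^{-1}\epsilon^{-4}$ and $C\sigma^{-1}\epsilon^{-4}\log^3\frac1{\sigma\epsilon}$.

The term $1/(\alpha\epsilon^4)$ is the cost of $\epsilon^{-2}$ separate bandit searches. In the worst case, then, the rounds of boosting cannot share evaluations to any polynomial advantage. On the other hand, the costs of rare classifiers and rare examples add. Drawing both in advance and evaluating every pair would multiply them.

The lower bounds treat classifiers as black boxes. They do not restrict methods that exploit the internal structure of a pool, such as the ordering of thresholds among decision stumps.

## 5. Conclusion

We determined, up to logarithmic factors, the number of entry queries needed to boost over an infinite pool, to find a smooth equilibrium of a zero-sum game, and to test whether a margin is attainable.

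The exact logarithmic factors remain open. The exponent in Theorem 3 is large, and we have not tried to optimize it. In particular, we do not know whether testing is possible with $o(\epsilon^{-4})$ queries for fixed $\alpha$ and $\beta$. Theorem 2 excludes this for the other two tasks.

## Appendix A. The Distributions $\nu_\pm$ and Proof of Lemma 5(a)

**The matrix $U$.** Put $k=N/d^5$ and $\rho=1/(160d^2)$. We choose an orthogonal $U$ whose entries are bounded by $m/\sqrt N$ and whose $k\times k$ submatrices all have operator norm at most $\rho$.

A Haar-distributed matrix has the first property with probability $1-o(1)$, by (4). For the second, take a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on the net. By (4), the second property fails with probability at most

$$2(9N)^{2k}e^{-N\rho^2/8}=2\exp\Big(2k\log(9N)-\frac{kd}{8\cdot160^2}\Big)=o(1).$$

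**The gates.** For almost every $x\in\mathbb R^N$ we can write uniquely $x=P(x)x^\downarrow$, where $P(x)$ is a gate and $x^\downarrow$ lists the absolute values within each block in decreasing order. We have $P(-x)=-P(x)$. If $x$ is standard Gaussian, then $P(x)$ is a uniform gate.

Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $u=\mathbb E\xi_1^\downarrow$. By Jensen's inequality, $|u|\le\sqrt N$ and $\|u\|_\infty\le\sqrt d$. Start from

$$\Pi_0=P(\xi_1),\qquad\Pi_j=P(\xi_{j+1})P(U\xi_j)^\top\quad(0<j<m),\qquad\Pi_m=\theta P(U\xi_m)^\top .$$

Then replace each block of each gate, independently with probability $1/d$, by a uniform signed permutation. The resulting law is $\nu_\theta$.

**The value of $F$.** Let $s,s'\in\mathbb R^d$ be the sorted absolute values of two independent standard Gaussian vectors, and let $Z$ be a standard normal variable. Since $s$ and $s'$ are sorted,

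$$\mathbb E\|s-s'\|_1=\int_0^\infty\mathbb E\big|\#\{i:s_i>t\}-\#\{i:s_i'>t\}\big|\,dt\le\int_0^\infty\sqrt{2d\,\mathbb P(|Z|>t)}\,dt\le C\sqrt d .$$

Also $\mathbb E\|s-s'\|_3^3\le Cd$. By Cauchy–Schwarz, $\mathbb E|s-s'|^2\le Cd^{3/4}$. By Jensen's inequality, the same bound holds for $\mathbb E|s-\mathbb Es|^2$. In particular $|u|^2/N\to1$.

On a block that was not replaced, $\Pi_jU\xi_j-\xi_{j+1}$ is a signed permutation of $(U\xi_j)^\downarrow-\xi_{j+1}^\downarrow$. On a replaced block, its expected squared norm is at most $4d$. The two end gates behave in the same way, with $u$ in place of one sorted vector. Hence each of

$$\Pi_0u-\xi_1,\qquad\Pi_jU\xi_j-\xi_{j+1}\quad(0<j<m),\qquad\Pi_mU\xi_m-\theta u$$

has expected squared norm at most $CNd^{-1/4}$. All matrices involved are orthogonal, so telescoping gives

$$\mathbb E\,|\Pi_mU\cdots U\Pi_0u-\theta u|\le C(m+1)d^{-1/8}\sqrt N=o(\sqrt N).$$

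Thus $F\to\theta$ in probability.

**The coordinates of $f_j$ and $g_j$.** For $j<m$, the gate $P(\xi_{j+1})$ is uniform and independent of $\xi_1,\dots,\xi_j$. Therefore $\Pi_j$ is uniform and independent of $\Pi_0,\dots,\Pi_{j-1}$, and hence of $f_j$.

Condition on $f_j$ and on the unsigned permutation underlying $\Pi_j$. Each coordinate of $f_{j+1}=U\Pi_jf_j$ is then a Rademacher sum whose squared coefficients total at most $(m^2/N)|f_j|^2\le m^2$. Its absolute value exceeds $d$ with probability at most $2e^{-d^2/(2m^2)}$.

For $j\ge1$, the uniform factor $P(U\xi_j)$ likewise makes $\Pi_j$ uniform and independent of $\Pi_{j+1},\dots,\Pi_m$. The same bound therefore holds for $g_{j-1}$. A union bound over the $2mN$ coordinates completes the proof. ∎

## Appendix B. Proof of Lemma 5(b)

We use a consequence of the inequality of Brascamp and Lieb (1976): under a density proportional to $e^{-V}$ with $\nabla^2V\succeq\frac12I$, every Lipschitz function satisfies $\operatorname{Var}\phi\le2\operatorname{Lip}(\phi)^2$. It implies the following decay of correlations, by an argument of the type used by Otto and Reznikoff (2007).

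**Lemma 7.** *Let the vectors $(w_1,\dots,w_m)$ have density proportional to $\exp(-|w|^2/2+h(w))$. Suppose that $h=\sum_{j<m}h_j(w_j,w_{j+1})$ with smooth $h_j$, and that $\|\nabla^2h\|\le1/8$ everywhere. Then*

$$|\operatorname{Cov}(\phi(w_1),\psi(w_m))|\le2\cdot4^{-(m-1)}\operatorname{Lip}(\phi)\operatorname{Lip}(\psi).$$

*Proof.* The vectors form a Markov chain. The variance bound applies to their joint law and to every conditional law given $w_1,\dots,w_j$.

Put $\psi_m=\psi$ and $\psi_j(w_j)=\mathbb E[\psi_{j+1}(w_{j+1})\mid w_j]$. Differentiating along a unit direction $e$ of $w_j$ gives

$$\partial_e\psi_j(w_j)=\operatorname{Cov}\big(\psi_{j+1}(w_{j+1}),\ \partial_eh_j(w_j,w_{j+1})\mid w_j\big).$$

The second argument is $\frac18$-Lipschitz in $w_{j+1}$, because the mixed derivative of $h_j$ is a block of $\nabla^2h$. Cauchy–Schwarz and the variance bound give $\operatorname{Lip}(\psi_j)\le\frac14\operatorname{Lip}(\psi_{j+1})$. Applying them once more to $\operatorname{Cov}(\phi(w_1),\psi_1(w_1))$ proves the claim. ∎

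**Reduction to a Gaussian integral.** The set $S$ meets at most $N/d^6=k/d$ blocks of each gate. Enlarge it so that, in gate $j$, it is a union $I_j$ of exactly $k/d$ blocks. The claim for the larger set implies the original claim by summation.

Fix the values of all these blocks. We may assume they are signed permutations, since otherwise both probabilities vanish. Given $\xi_1,\dots,\xi_m$, the probability of these values is a product of one factor $\chi$ per block. The factors have three properties.

1. A factor from gate $j$ depends only on that block's coordinates of $U\xi_j$ (if $j\ge1$) and of $\xi_{j+1}$ (if $j<m$).
2. Because of the random replacement, $1\ge\chi\ge1/(d\,2^dd!)\ge e^{-d^2}$.
3. For $0<j<m$, a factor is unchanged when all its arguments are negated. Changing $\theta$ negates the arguments of the factors from gate $m$.

The relevant coordinates form independent Gaussian vectors

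$$X_j=\big((\xi_j)_{I_{j-1}},\,(U\xi_j)_{I_j}\big)\in\mathbb R^{2k},\qquad1\le j\le m.$$

Each coordinate enters exactly one factor. By the choice of $U$, the covariance of $X_j$ is $I+E_j$ with $\|E_j\|\le\rho$.

**Smoothing.** We separate a small correlated component from independent noise, in the spirit of Bauerschmidt and Bodineau (2019). Write

$$X_j=(\rho I+E_j)^{1/2}w_j+\sqrt{1-\rho}\,Z_j,$$

where all $w_j,Z_j$ are independent standard Gaussian vectors. Integrating out the $Z_j$ replaces each factor $\chi$ by $e^{\tilde\chi}$, where

$$\tilde\chi(x)=\log\mathbb E\,\chi\big(x+\sqrt{1-\rho}\,Z\big).$$

Let $\mathbb E_x$ refer to the law of $Z$ reweighted by $\chi(x+\sqrt{1-\rho}\,Z)$. Differentiating the Gaussian density gives

$$\nabla\tilde\chi=\frac{\mathbb E_xZ}{\sqrt{1-\rho}},\qquad\nabla^2\tilde\chi=\frac{\operatorname{Cov}_x(Z)-I}{1-\rho}.$$

By property 2, the reweighted law has density at most $e^{d^2}$ relative to the standard Gaussian. For every unit vector $e$, Jensen's inequality then gives

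$$\mathbb E_x\langle e,Z\rangle^2\le4\log\mathbb E_x\exp\big(\langle e,Z\rangle^2/4\big)\le4d^2+2\log2\le5d^2 .$$

Hence

$$|\nabla\tilde\chi|^2\le10d^2,\qquad\|\nabla^2\tilde\chi\|\le10d^2. \tag{10}$$

Sum the functions $\tilde\chi$ within each gate. Viewed as functions of $w$, call these sums $h_0(w_1)$, $h_j(w_j,w_{j+1})$ for $0<j<m$, and $h_m(\theta w_m)$.

**Interpolation.** For $\zeta,\zeta'\in[0,1]$, define

$$h^{\zeta,\zeta'}(w)=\zeta h_0(w_1)+(1-\zeta)h_0(-w_1)+\sum_{0<j<m}h_j(w_j,w_{j+1})+\zeta'h_m(w_m)+(1-\zeta')h_m(-w_m),$$

and let $\mathcal Z(\zeta,\zeta')=\mathbb E\exp h^{\zeta,\zeta'}(w)$. The two probabilities to be compared are $\mathcal Z(1,1)$ and $\mathcal Z(1,0)$.

By property 3, the substitution $w\mapsto-w$ gives $\mathcal Z(\zeta,\zeta')=\mathcal Z(1-\zeta,1-\zeta')$. Therefore

$$2\log\frac{\mathcal Z(1,1)}{\mathcal Z(1,0)}=\int_0^1\!\!\int_0^1\partial_\zeta\partial_{\zeta'}\log\mathcal Z\;d\zeta\,d\zeta'=\int_0^1\!\!\int_0^1\operatorname{Cov}_{\zeta,\zeta'}(\phi,\psi)\,d\zeta\,d\zeta' . \tag{11}$$

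Here $\phi=h_0(w_1)-h_0(-w_1)$ and $\psi=h_m(w_m)-h_m(-w_m)$. The covariance is taken under the density proportional to $\exp(-|w|^2/2+h^{\zeta,\zeta'}(w))$.

The factors use disjoint coordinates of $X$, and $\|\rho I+E_j\|\le2\rho$. Thus (10) gives

$$\|\nabla^2h^{\zeta,\zeta'}\|\le2\rho\cdot10d^2=\tfrac18,\qquad\operatorname{Lip}(\phi)^2,\ \operatorname{Lip}(\psi)^2\le4\cdot2\rho\cdot\frac kd\cdot10d^2\le N .$$

Since $N=2^m$, Lemma 7 bounds each covariance in (11) by $2N4^{-(m-1)}=8/N$. It follows that $\mathcal Z(1,1)\le e^{4/N}\mathcal Z(1,0)$. ∎

## Appendix C. Proof of Theorem 6

For fixed distributions $p,q$ and fresh independent draws $X_i\sim M$ and $Y_i\sim D$, define

$$\overline V(q)=\mathbb E\max_{i\le n_1}A(X_i,q),\qquad\underline V(p)=\mathbb E\min_{i\le n_2}A(p,Y_i).$$

**Shortlists compete with smooth strategies.** Let $p'$ be $\alpha$-smooth. Accept each $X_i$ with probability $\alpha\frac{dp'}{dM}(X_i)$. Some row is accepted except with probability $(1-\alpha)^{n_1}\le\epsilon/4$, and the first accepted row then has law $p'$. The same argument applies to columns. Hence, for all smooth $p',q'$,

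$$A(p',q)\le\overline V(q)+\epsilon/2,\qquad A(p,q')\ge\underline V(p)-\epsilon/2. \tag{12}$$

**Regret.** Let $p_t,q_t$ be the laws of $x_t,y_t$ given the earlier rounds. Put

$$\Phi_t=\frac1\eta\,\mathbb E_{X_1,\dots,X_{n_1}}\log\sum_{i\le n_1}\exp\Big(\eta\sum_{s\le t}A(X_i,y_s)\Big).$$

Applying Hoeffding's lemma within each shortlist gives $\Phi_t\le\Phi_{t-1}+A(p_t,y_t)+\eta/2$. Also $\Phi_0=\eta^{-1}\log n_1$ and $\Phi_T\ge T\,\overline V(\hat q)$. Together with the symmetric argument for columns, this gives

$$\overline V(\hat q)\le\frac1T\sum_tA(p_t,y_t)+\eta,\qquad\underline V(\hat p)\ge\frac1T\sum_tA(x_t,q_t)-\eta .$$

Both $A(p_t,y_t)$ and $A(x_t,q_t)$ have expectation $\mathbb EA(p_t,q_t)$. Thus

$$\mathbb E\big[\overline V(\hat q)-\underline V(\hat p)\big]\le2\eta. \tag{13}$$

**The realized payoff.** Let $\bar p=\frac1T\sum_tp_t$. Each $p_t$ is the law of a row chosen from $n_1$ independent draws from $M$. Hence $A(\bar p,q)\le\overline V(q)$ for every $q$, and in particular for $q=\hat q$.

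Let $R_1$ be the maximum of $|A(\hat p,y)-A(\bar p,y)|$ over all $n_2T$ shortlisted columns. Conditionally on these columns and on the earlier rounds, $x_t$ still has law $p_t$. The Azuma–Hoeffding bound and the sub-Gaussian maximal inequality give

$$\mathbb ER_1\le\sqrt{2\log(2\bar nT)/T}.$$

Define $R_2$ symmetrically. Since $\hat p$ and $\hat q$ are supported on the shortlists,

$$\underline V(\hat p)-R_2\le A(\hat p,\hat q)\le\overline V(\hat q)+R_1 .$$

Let $\Gamma=\overline V(\hat q)-\underline V(\hat p)+R_1+R_2$. The last display shows that $\Gamma\ge0$, and that $\Gamma$ is at least both $\overline V(\hat q)-A(\hat p,\hat q)$ and $A(\hat p,\hat q)-\underline V(\hat p)$. By (13),

$$\mathbb E\Gamma\le4\sqrt{2\log(2\bar nT)/T}\le\epsilon/6$$

when the constant in $T$ is large enough. Markov's inequality gives $\Gamma\le\epsilon/2$ with probability at least $2/3$. On that event, (12) shows that $(\hat p,\hat q)$ is an equilibrium of accuracy $\epsilon$. ∎
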